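# Sharp bounds on the bandwagon effect in conformity-aware cascades with randomly allocated seeds

Claude

*Autonomous unpublished manuscript*

**Keywords:** Conformity; Competitive influence; Seed allocation; Submodular function; Han's inequality

## Abstract

In the conformity-aware independent cascade (C-IC) model of Liu et al., a user forwards all the influences that reach her first and adopts one with probability proportional to the number of neighbors recommending it. This paper asks whether the model produces a bandwagon: when seeds are allocated at random, can a larger budget win a more than proportional share of the expected adoption? We prove that it cannot. On every network and for any number of influences, the expected adoption per seed is non-increasing in the budget. The same holds when $t$ recommendations have weight $\varphi(t)$ for a concave non-decreasing response $\varphi$. For two influences and any non-decreasing response, the adoption ratio is at most the budget ratio raised to the power $\max\{1,\alpha\}$, where $\alpha$ is the largest elasticity of $\varphi$, and no smaller exponent is valid. For the original rule with two influences and independently allocated seeds, we characterize when the minority strictly gains. The main tool is a normalized form of Han's inequality, which holds for monotone submodular functions but fails for fractionally subadditive ones.

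## 1. Introduction

Since the work of Kempe et al. [2], diffusion models have been extended in many ways to describe competing products. Liu et al. [1] introduced the C-IC model to bring conformity into this competition. A user passes on several products at once, and the more neighbors recommend a product to her, the more likely she is to adopt it.

In the study of cultural transmission, conformity has a precise meaning: a common variant is adopted more often than its frequency alone would explain [3]. This suggests a test of the model. Suppose a platform selects a pool of seeds and deals them at random to advertisers according to their budgets, so that nobody is favored in seed quality. Is there a network on which the advertiser with 60% of the seeds expects more than 60% of the adopters?

**Challenge.** If users forward only what they adopt and copy a random informing neighbor, each adoption traces back to one seed, and random allocation is exactly proportional. This argument fails in the C-IC model. A neighbor carrying two influences counts twice, while a neighbor reached by two seeds of one influence counts once. An adoption probability is therefore a ratio of coverage functions, and its numerator and denominator both depend on the allocation. Han's inequality [10] compares their expectations, but it does not control the expectation of the ratio. Section 7.2 gives a set function that satisfies Han's inequality and still favors the majority.

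**Contributions.** We answer the question for every influence graph and every seed pool.

- We prove that, under random allocation, the expected adoption per seed is non-increasing in the budget. This holds for any number of influences and every concave response, including the rule of [1] (Theorem 6.1).
- For two influences, we determine the worst-case bandwagon exponent of every response (Theorem 6.3). A majority can gain disproportionately on some network if and only if the response per recommendation increases somewhere (Corollary 6.4).
- For the rule of [1] with two influences and independent allocation, we show that a pool is either exactly neutral or strictly favors the minority, and we identify which case occurs (Theorem 6.5).
- We prove an inequality for the normalized values of a monotone submodular function on the arcs of a circle (Theorem 5.1), which underlies the first two results.

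Section 2 discusses earlier work, and Section 3 recalls the model. Section 4 formulates the problem. Section 5 develops the inequality, and Section 6 applies it. Section 7 gives examples, and Section 8 concludes. All proofs are in the Appendix.

## 2. Related work

Kempe et al. [2] showed that the influence spread under the independent cascade (IC) model is monotone and submodular. Bharathi et al. [6] and Carnes et al. [7] studied competitive versions in which a node transmits the product it adopts.

### 2.1. Budgets and market shares

Lu et al. [4] studied how a platform can equalize the adoption per seed among advertisers. In their threshold model, once the pool is fixed, an advertiser's adoption is additive over its seeds. Random allocation is then exactly proportional. Borodin et al. [8] analyzed a randomized greedy allocation, assuming that an advertiser's payoff does not depend on how its rivals divide their seeds. The C-IC model has neither property.

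The closest question is that of Goyal and Kearns [5], whose budget multiplier measures how a network amplifies a budget difference at equilibrium. For pure equilibria, it is at most 2 under concave switching and linear selection. It can be unbounded under slightly polarizing selection, because successive layers of the network compose the selection function with itself. We study random allocation rather than equilibria, so the bounds are not directly comparable. In our setting the amplification exponent can be determined exactly, including for polarizing rules.

### 2.2. Conformity-aware diffusion

Li et al. [9] incorporated conformity into the diffusion of a single influence. Liu et al. [1] defined the competitive C-IC model, proved that the adoption of one influence against fixed rivals is submodular, and designed seed selection algorithms. These results do not compare the adoptions of different influences.

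### 2.3. Subset inequalities

Han's inequality [10] says that the average entropy per element of a random $k$-subset is non-increasing in $k$. Jiang et al. [11] proved a sliding-window version, in which only the arcs of a circle are averaged. Both rest on submodularity and are linear in the set function. Our inequality normalizes before averaging and is, to our knowledge, new. Its proof uses Katona's idea of averaging over cyclic orders [12]. The proof of Theorem 6.5 uses an expansion into connected components in the style of Fortuin and Kasteleyn [13].

## 3. Preliminaries

An influence graph is a finite directed graph $G=(V,E,p)$ with edge probabilities $p_e\in(0,1]$. Table 1 collects the main notation.

**Table 1.** Notation.

| Notation | Meaning |
|---|---|
| $I_1,\dots,I_r$ | the competing influences |
| $k_i$, $K$ | the budget of $I_i$ and the total budget |
| $\sigma$ | the expected number of activated nodes |
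| $A_i$ | the expected adoption of $I_i$ under random allocation |
| $\varphi$ | the response function |
| $\alpha(\varphi)$, $\beta(\varphi)$ | its elasticity and its bandwagon exponent |

### 3.1. Conformity-aware independent cascade model

Each influence $I_i$ has a seed set $S_i$, and these sets may overlap. In Step 0, each seed is activated and receives the influences that selected it. A node activated in one step makes a single attempt, in the next step, on each out-neighbor not activated earlier. The attempt along $e$ succeeds independently with probability $p_e$ and transmits **all** the influences the sender received. Several attempts on the same node may succeed in the same step.

Let $n_i(v)$ be the number of in-neighbors that transmit $I_i$ to $v$. For a seed $v$, let $n_i(v)=1$ if $v\in S_i$ and $n_i(v)=0$ otherwise. In [1], an activated node adopts $I_i$ with probability $n_i(v)/\sum_j n_j(v)$.

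### 3.2. Submodular functions

A set function $c$ is *monotone* if $c(X)\le c(Y)$ for $X\subseteq Y$. It is *submodular* if $c(X\cup\{t\})-c(X)\ge c(Y\cup\{t\})-c(Y)$ for $X\subseteq Y$ and $t\notin Y$. All our set functions satisfy $c(\emptyset)=0$.

We use three standard facts. Coverage functions are monotone and submodular. Monotone submodular functions are subadditive. A non-decreasing concave function of a monotone submodular function is again monotone and submodular.

## 4. Problem definition

### 4.1. Response functions and random allocation

A *response* is a non-decreasing function $\varphi$ on the non-negative integers with $\varphi(0)=0<\varphi(1)$. Under $\varphi$, the diffusion is unchanged, and an activated node adopts $I_i$ with probability

$$h(v,I_i)=\frac{\varphi(n_i(v))}{\sum_j\varphi(n_j(v))}.$$

The model of [1] is the case $\varphi(t)=t$.

**Definition 4.1** (*Random allocation*). An instance consists of an influence graph, positive integer budgets $k_1,\dots,k_r$ with sum $K$, and a *pool* $(s_1,\dots,s_K)$ of nodes. The positions $1,\dots,K$ are partitioned uniformly at random into sets $X_1,\dots,X_r$ with $|X_i|=k_i$, and $S_i=\{s_t:t\in X_i\}$. We write $A_i$ for the expected number of adopters of $I_i$, over the allocation, the diffusion and the adoption choices.

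The total $\sigma=\sum_iA_i$ is the IC spread of the pool. The pool may contain repeated nodes. Hence our comparisons between $A_i$ and $A_j$ also apply when all advertisers draw seeds independently from a common distribution, by conditioning on the multiset of draws. Some symmetry of this kind is necessary, since otherwise one advertiser could hold all the useful seeds.

**Definition 4.2** (*Elasticity and bandwagon exponent*). Let

$$\alpha(\varphi)=\sup_{1\le a<b}\frac{\ln(\varphi(b)/\varphi(a))}{\ln(b/a)},\qquad \beta(\varphi)=\sup\frac{\ln(A_2/A_1)}{\ln(k_2/k_1)},$$

where the second supremum is over all instances with two influences and $k_1<k_2$.

Thus $\alpha$ measures the conformity of one user, and $\beta$ measures the largest effect it can have on a whole network.

### 4.2. Adoption as a ratio of coverage functions

Form a live-edge graph $g$ by keeping each edge $e$ independently with probability $p_e$. Let $d(u)$ be the distance in $g$ from the pool to $u$. For a node $v$ with $0<d(v)<\infty$ and a position $t$, put

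$$R_t=\{u:(u,v)\in g,\ \operatorname{dist}_g(s_t,u)=d(u)=d(v)-1\}.$$

These are the neighbor sets that the reverse sampling procedure of [1] records for the nearest seeds. If $v$ is in the pool, put $R_t=\{v\}$ when $s_t=v$ and $R_t=\emptyset$ otherwise. Define

$$c_{g,v}(X)=\Big|\bigcup_{t\in X}R_t\Big|.$$

**Lemma 4.1.** *Given $g$, the activated nodes are those with $d(v)<\infty$. For each such node and every allocation, $n_i(v)=c_{g,v}(X_i)$. The function $c_{g,v}$ does not depend on the allocation and is not identically zero.*

## 5. A cyclic inequality for normalized shares

### 5.1. Statement of the inequality

Place $K$ elements on the circle $\mathbb Z_K$ and fix an integer $1\le k\le K/2$. For a set function $c$, write

$$J_i=\{i,\dots,i+k-1\},\qquad a_i=c(J_i),\qquad b_i=c(\mathbb Z_K\setminus J_i).$$

**Theorem 5.1.** *Let $c$ be monotone and submodular with $c(\mathbb Z_K)>0$. Let $\varphi$ be non-decreasing with $\varphi(0)=0$, and suppose that $\varphi(t)/t$ is positive and non-increasing for $t>0$. Then*

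$$\sum_{i\in\mathbb Z_K}\frac{\varphi(a_i)}{\varphi(a_i)+\varphi(b_i)}\ \ge\ k. \tag{1}$$

*If $c$ is integer-valued, $\varphi$ only needs to be defined on the non-negative integers.*

Under a uniformly random cyclic order, each $J_i$ is a uniformly random $k$-subset. Hence a random $k$-subset has expected share at least $k/K$ against its complement.

### 5.2. Window weights

The proof compares $c$ with an additive function. Give each element its marginal value over the $k$ elements preceding it:

$$w_t=c(J_{t-k}\cup\{t\})-c(J_{t-k})\ge0.$$

Write $w(X)=\sum_{t\in X}w_t$ and $W=w(\mathbb Z_K)$, and put

$$e_i=a_i-w(J_i),\qquad \bar b_i=a_{i+k}+\sum_{t=i+2k}^{i+K-1}w_t.$$

**Lemma 5.2.** *For monotone submodular $c$ and every $i$, we have $e_i\ge0$ and $b_i\le\bar b_i=W-w(J_i)+e_{i+k}$.*

The excess $e_i$ helps the short arc in rotation $i$ and the long arc in rotation $i-k$. The short arcs of these two rotations are disjoint, and this makes the net effect favor the short arc. That suffices for $\varphi(t)=t$. Other responses also require the following Hall-type condition.

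**Lemma 5.3.** *Let $c$ be monotone and submodular, and suppose that the arcs $J_i$, $i\in N$, pairwise intersect. Let $\Gamma(N)$ be the set of indices $j$ such that $J_j$ is disjoint from at least one of them. Then*

$$\sum_{i\in N}\bar b_i\le\sum_{j\in\Gamma(N)}a_j.$$

### 5.3. Random partitions

Theorem 5.1 extends to any number of parts, because the other parts can be absorbed into an additive term.

**Corollary 5.4** (*Normalized Han inequality*). *Let $q$ be monotone and submodular on a finite set $U$, with $q(U)>0$. Partition $U$ uniformly at random into sets $X_1,\dots,X_r$ of positive sizes $k_1,\dots,k_r$, and let*

$$Q_i=\mathbb E\left[\frac{q(X_i)}{\sum_l q(X_l)}\right].$$

*If $k_i\le k_j$, then $Q_i\le Q_j$ and $Q_i/k_i\ge Q_j/k_j$.*

## 6. Bandwagon effects under the C-IC model

### 6.1. Concave responses

**Theorem 6.1.** *Let the response be concave. In every instance, with any number of influences, $k_i\le k_j$ implies*

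$$A_i\le A_j\le\frac{k_j}{k_i}A_i.$$

In particular, the model of [1] has no bandwagon effect under random allocation. A larger budget never yields fewer expected adopters, and it never yields more expected adopters per seed.

The overall adoption maximization (O-AM) problem of [1] determines a pool but leaves its division open. Theorem 6.1 gives a guarantee for the simplest division. Let $\mathrm{OPT}$ be the largest overall adoption achievable with $K$ seeds.

**Corollary 6.2.** *Let the response be concave and $k_1\le\dots\le k_r$. If a pool with $\sigma\ge\theta\cdot\mathrm{OPT}$ is allocated at random, then for every $m\le r$,*

$$A_1+\dots+A_m\ \ge\ \frac{k_1+\dots+k_m}{K}\,\sigma\ \ge\ \theta\,\frac{k_1+\dots+k_m}{K}\,\mathrm{OPT}.$$

Standard algorithms find a pool with $\theta=1-1/e-\varepsilon$ with high probability [14].

### 6.2. Arbitrary responses

**Theorem 6.3.** *For every response $\varphi$,*

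$$\beta(\varphi)=\max\{1,\alpha(\varphi)\}.$$

For example, take two influences with $k_1\le k_2$ and $\varphi(t)=t^\alpha$ with $\alpha\ge1$. On every network, the smaller influence expects at least the fraction $k_1^\alpha/(k_1^\alpha+k_2^\alpha)$ of $\sigma$. This is its adoption probability at a single user who hears directly from all the seeds.

**Corollary 6.4.** *The following are equivalent for a response $\varphi$.*

1. *The ratio $\varphi(t)/t$ is non-increasing for $t\ge1$.*
2. *For every $r\ge2$ and every instance with $r$ influences, $k_i\ge K/2$ implies $A_i\le(k_i/K)\sigma$.*

### 6.3. Strict advantage of the minority

For the original rule we can say exactly when the minority gains. Consider two influences, and give each position independently to $I_1$ with probability $x$ and to $I_2$ otherwise. Let $F(x)$ be the expected adoption of $I_1$ divided by $\sigma$.

Call a pool *entangled* if there are a live-edge graph of positive probability and an activated node for which at least three of the sets $R_1,\dots,R_K$ are non-empty and two of them intersect.

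**Theorem 6.5.** *Let $\varphi(t)=t$, with two influences and independent allocation. If the pool is not entangled, then $F(x)=x$ for all $x$. If it is entangled, then $x<F(x)<1/2$ for $0<x<1/2$, and the iteration $x\mapsto F(x)$ converges to $1/2$ from every $x\in(0,1)$.*

Suppose each campaign's expected market shares become the next campaign's seed probabilities. An entangled pool then drives the two products toward equal shares.

## 7. Examples

### 7.1. Three networks

All edge probabilities below are 1, and the pool nodes are distinct.

**Merge.** Take the edges $s_1\to u_1$, $s_2\to u_1$, $s_3\to u_2$, $u_1\to v$ and $u_2\to v$, with budgets $(1,2)$ and $\varphi(t)=t$. The minority wins $v$ with probability $1/3$, $1/3$ or $1/2$, according to its seed. The average is $7/18>1/3$.

**Hub.** All $K$ seeds point to one node, which points to $M$ further nodes. For every response, $A_i=k_i+(M+1)/r$. As $M\to\infty$, the first inequality of Theorem 6.1 becomes tight. The second is an equality on a graph without edges.

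**Broadcast.** Each of $a+b$ seeds points to each of $M$ further nodes, and the budgets are $(a,b)$. Every further node has counts exactly $(a,b)$, so $A_2/A_1\to\varphi(b)/\varphi(a)$ as $M\to\infty$.

### 7.2. The role of submodularity

A function is *fractionally subadditive* if it is a maximum of non-negative additive functions. This class contains the monotone submodular functions. It also satisfies Han's inequality, as one sees by restricting the additive function that attains the value of a set to a random subset.

**Proposition 7.1.** *The inequality $Q_i/k_i\ge Q_j/k_j$ of Corollary 5.4 fails for a fractionally subadditive function on five elements, with part sizes 2 and 3.*

## 8. Conclusion

Under random seed allocation, the C-IC model never gives a larger budget more expected adoption per seed. A majority can gain disproportionately only if $\varphi(t)/t$ increases somewhere. With two influences, the worst network then attains exactly the elasticity of an individual user.

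One case remains open. For three or more influences and a non-concave response with $\varphi(t)/t$ non-increasing, Corollary 6.4 bounds the share of a majority, but we have not proved the pairwise comparison of Theorem 6.1.

## Appendix

**Proof of Lemma 4.1.** Each edge is tried at most once, so all outcomes can be fixed in advance by $g$. We claim that a reachable node $u$ is activated in Step $d(u)$ and receives $I_i$ exactly when $\operatorname{dist}_g(S_i,u)=d(u)$.

This holds for seeds. By induction, a node at distance $d>0$ receives $I_i$ exactly when it has a live in-neighbor at distance $d-1$ from both $S_i$ and the pool. This is equivalent to being at distance $d$ from $S_i$, which proves the claim.

Hence the neighbors transmitting $I_i$ to a non-seed $v$ form the set $\bigcup_{t\in X_i}R_t$. For a seed, the formula holds by definition. The sets $R_t$ depend only on $g$, $v$ and the pool, and $R_t$ is non-empty when $s_t$ is a pool node nearest to $v$. □

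**Proof of Lemma 5.2.** Build $J_i$ by adding $i,i+1,\dots$ in order. When $t$ is added, the current set is contained in $J_{t-k}$. Its marginal value is therefore at least $w_t$, and so $a_i\ge w(J_i)$.

Build the complement of $J_i$ from $J_{i+k}$ by adding $i+2k,\dots,i+K-1$ in order. When $t$ is added, the current set contains $J_{t-k}$. Its marginal value is therefore at most $w_t$, and so $b_i\le\bar b_i$. Substituting $a_{i+k}=w(J_{i+k})+e_{i+k}$ gives the stated formula for $\bar b_i$. □

**Proof of Lemma 5.3.** Put $\ell=K-2k$. The arcs $J_i$ and $J_j$ are disjoint exactly when $j-i\in\{k,\dots,k+\ell\}$ modulo $K$. Let $M=N+k$. The arcs indexed by $M$ pairwise intersect, and $\Gamma(N)=M+\{0,\dots,\ell\}$. For each $t$, define

$$m_t=|M\cap[t-k-\ell+1,\,t-k]|,\qquad n_t=|(\Gamma(N)\setminus M)\cap[t-k+1,\,t]|.$$

The definition of $\bar b_i$ and the bound $a_j\ge w(J_j)$ give

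$$\sum_{i\in N}\bar b_i=\sum_{j\in M}a_j+\sum_tm_tw_t,\qquad \sum_{j\in\Gamma(N)}a_j\ge\sum_{j\in M}a_j+\sum_tn_tw_t.$$

It suffices to show $n_t\ge m_t$. Fix $t$ with $m=m_t\ge1$. The two windows together contain $K-k$ consecutive positions, so we may treat these positions as distinct integers.

Let $j_0$ be the smallest element of $M$ in the first window. Then

$$t-k-\ell+1\le j_0\le t-k-m+1,\qquad m\le\ell.$$

No element of $M$ lies in $[j_0+k,t]$, because its arc would be disjoint from $J_{j_0}$. Let $z$ be the largest element of $M$ in $[j_0,t]$. Then $j_0+m-1\le z\le j_0+k-1$, which gives

$$m\le k,\qquad t-k-\ell+m\le z\le t-m.$$

Every integer $j$ with $\max\{z,t-k\}<j\le\min\{z+\ell,t\}$ lies in $\Gamma(N)\setminus M$ and in the second window. Therefore

$$n_t\ge\min\{\ell,\ t-z,\ z+\ell-t+k,\ k\}\ge m.\qquad\square$$

**Proof of Theorem 5.1.** For $a+b>0$, let $H(a,b)=\varphi(a)/(\varphi(a)+\varphi(b))$. This function is non-decreasing in $a$ and non-increasing in $b$, and $H(a,b)+H(b,a)=1$. Subadditivity gives $a_i+b_i>0$.

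Put $h_i=H(a_i,\bar b_i)$. By Lemma 5.2, it suffices to prove $\sum_ih_i\ge k$. If $J_i$ and $J_j$ are disjoint, monotonicity gives

$$a_j\le\bar b_i,\qquad a_i\le\bar b_j,\qquad h_i\le H(\bar b_j,a_j)=1-h_j. \tag{A.1}$$

*The case $W=0$.* Here $a_{i+1}\le c(J_i\cup\{i+k\})=a_i$ for all $i$. Going around the circle shows that all $a_i$ are equal. Hence $\bar b_i=a_i$ and $\sum_ih_i=K/2\ge k$.

*The case $W>0$.* Define

$$\delta(a,b)=bH(a,b)-aH(b,a)=\frac{b\varphi(a)-a\varphi(b)}{\varphi(a)+\varphi(b)}.$$

Substituting $a_i=w(J_i)+e_i$ and $\bar b_i=W-w(J_i)+e_{i+k}$ gives

$$Wh_i-w(J_i)=e_i(1-h_i)-e_{i+k}h_i+\delta(a_i,\bar b_i).$$

Every element lies in exactly $k$ arcs. Summing over $i$ therefore yields

$$W\Big(\sum_ih_i-k\Big)=\sum_ie_i(1-h_i-h_{i-k})+\sum_i\delta(a_i,\bar b_i). \tag{A.2}$$

The arcs $J_i$ and $J_{i-k}$ are disjoint, so the first sum on the right is non-negative by Lemma 5.2 and (A.1). It remains to show that the second sum is non-negative.

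The function $\delta$ is antisymmetric, and it vanishes if $a=0$, $b=0$ or $a=b$. Write $\rho(t)=\varphi(t)/t$. For $0<a<b$, put

$$\Lambda(a,b)=\frac{\delta(a,b)}{a}=\frac{\rho(a)-\rho(b)}{\varphi(a)/b+\rho(b)}\ge0.$$

Decreasing $a$ or increasing $b$ cannot decrease the numerator or increase the denominator. Thus

$$0<a'\le a<b\le b'\quad\Longrightarrow\quad\Lambda(a',b')\ge\Lambda(a,b). \tag{A.3}$$

For $\tau>0$, let

$$P_\tau=\{j:0<a_j<\bar b_j,\ \Lambda(a_j,\bar b_j)>\tau\},\qquad N_\tau=\{i:0<\bar b_i<a_i,\ \Lambda(\bar b_i,a_i)>\tau\}.$$

Then

$$\sum_i\delta(a_i,\bar b_i)=\int_0^\infty\Big(\sum_{j\in P_\tau}a_j-\sum_{i\in N_\tau}\bar b_i\Big)\,d\tau. \tag{A.4}$$

Suppose $i\in N_\tau$ and $J_j$ is disjoint from $J_i$. By (A.1), $a_j\le\bar b_i<a_i\le\bar b_j$. In particular $j\notin N_\tau$, so the arcs indexed by $N_\tau$ pairwise intersect. Moreover, (A.3) shows that either $a_j=0$ or $j\in P_\tau$. Lemma 5.3 now gives

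$$\sum_{i\in N_\tau}\bar b_i\le\sum_{j\in\Gamma(N_\tau)}a_j\le\sum_{j\in P_\tau}a_j.$$

Hence (A.4) is non-negative, and (A.2) proves (1). If $c$ is integer-valued, every argument of $\varphi$ used above is an integer. □

**Proof of Corollary 5.4.** Take $i\ne j$ and condition on all parts other than $X_i$ and $X_j$. Put

$$U'=X_i\cup X_j,\qquad B=\sum_{l\ne i,j}q(X_l),\qquad x=\frac{k_i}{k_i+k_j}\le\frac12.$$

The function $c(X)=q(X)+B|X|/|U'|$ is monotone and submodular on $U'$, and $c(U')\ge q(U)>0$. Let $Z=q(X_i)+q(X_j)+B$. Theorem 5.1 with $\varphi(t)=t$, averaged over cyclic orders of $U'$, gives

$$0\le\mathbb E\left[\frac{q(X_i)+xB}{Z}\right]-x=\mathbb E\left[\frac{(1-x)q(X_i)-xq(X_j)}{Z}\right].$$

Removing the conditioning gives $k_jQ_i\ge k_iQ_j$.

For the other inequality, let $Y$ be a uniformly random subset of $X_j$ of size $k_j-k_i$. Moving $Y$ from $X_j$ to $X_i$ cannot lower the share of part $i$. Given the other parts, the pair $(X_i\cup Y,X_j\setminus Y)$ has the same distribution as $(X_j,X_i)$. Hence $Q_i\le Q_j$. □

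**Proof of Theorem 6.1.** Fix $g$ and an activated node $v$. The function $q=\varphi\circ c_{g,v}$ is monotone, submodular and not identically zero. By Lemma 4.1, the probability that $v$ adopts $I_i$, averaged over the allocation, is $Q_i$. Apply Corollary 5.4, sum over the activated nodes, and average over $g$. □

**Proof of Corollary 6.2.** By Theorem 6.1, the sequence $A_i/k_i$ is non-increasing. Its average with weights $k_i$ over the first $m$ indices is therefore at least its weighted average over all indices, which is $\sigma/K$. □

**Proof of Theorem 6.3.** A graph without edges and with distinct pool nodes gives $\beta(\varphi)\ge1$. The broadcast networks of Section 7.1 give $\beta(\varphi)\ge\alpha(\varphi)$.

For the upper bound, we may assume that $\gamma=\max\{1,\alpha(\varphi)\}$ is finite. Put $\varphi_0=\varphi^{1/\gamma}$. For $1\le a<b$ we have $\varphi_0(b)/\varphi_0(a)\le b/a$, so $\varphi_0$ satisfies the assumptions of Theorem 5.1.

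Fix $g$, an activated node $v$ and a cyclic order of the positions. Take $c=c_{g,v}$ and $k=k_1$, and let $z_i=\varphi_0(a_i)/(\varphi_0(a_i)+\varphi_0(b_i))$. Theorem 5.1, together with $a_{i+k}\le b_i$ and $a_i\le b_{i+k}$, gives

$$\sum_iz_i\ge k,\qquad z_i+z_{i+k}\le1.$$

When $X_1=J_i$, the node adopts $I_1$ with probability $T(z_i)$, where

$$T(z)=\frac{z^\gamma}{z^\gamma+(1-z)^\gamma},\qquad T'(z)=\frac{\gamma\,(z(1-z))^{\gamma-1}}{(z^\gamma+(1-z)^\gamma)^2}.$$

The function $T$ is increasing and satisfies $T(1-z)=1-T(z)$. It is convex on $[0,1/2]$, because there the numerator of $T'$ is non-decreasing and its denominator is non-increasing.

For each $i$ with $z_i>1/2$, we have $z_{i+k}<1/2$. The pairs $\{i,i+k\}$ obtained in this way are therefore disjoint. For such a pair, put $\eta=1-z_i-z_{i+k}\ge0$. Since $z_{i+k}+\eta\le1/2$, convexity gives

$$\begin{aligned}T(z_i)+T(z_{i+k})&=1-\big[T(z_{i+k}+\eta)-T(z_{i+k})\big]\\&\ge1-\big[T(\tfrac12)-T(\tfrac12-\eta)\big]=T(\tfrac12)+T(\tfrac12-\eta).\end{aligned}$$

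Replace each such pair of values by $(\frac12,\frac12-\eta)$. This preserves $\sum_iz_i$, does not increase $\sum_iT(z_i)$, and leaves all values in $[0,1/2]$. Jensen's inequality then shows that the original values satisfy

$$\frac1K\sum_iT(z_i)\ge T(k_1/K).$$

Average over cyclic orders, sum over activated nodes, and average over $g$. This gives $A_1\ge T(k_1/K)\sigma$. Since $A_1+A_2=\sigma$, we obtain $A_2/A_1\le(k_2/k_1)^\gamma$. □

**Proof of Corollary 6.4.** Assume statement 1. Then $\varphi$ is subadditive. Since $c=c_{g,v}$ is also subadditive,

$$\sum_{l\ne i}\varphi(c(X_l))\ge\varphi\Big(c\Big(\bigcup_{l\ne i}X_l\Big)\Big).$$

Merging all rivals of $I_i$ into one influence therefore cannot lower $A_i$. The merged rival has budget $K-k_i\le K/2$. By Theorem 5.1 and Lemma 4.1, its expected adoption is at least $(1-k_i/K)\sigma$. This proves statement 2.

If statement 1 fails, choose $a<b$ with $\varphi(b)/\varphi(a)>b/a$. A sufficiently large broadcast network with budgets $(a,b)$ violates statement 2. □

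**Proof of Theorem 6.5.** By symmetry, $F(1-x)=1-F(x)$, and clearly $F(0)=0$. Take $0<x<1/2$ and $y=1-x$.

Fix $g$ and an activated node $v$. Let $R=\bigcup_tR_t$, and for $u\in R$ put $C_u=\{t:u\in R_t\}$. Define $\chi(u)=1$ if $C_u\subseteq X_2$, $\chi(u)=-1$ if $C_u\subseteq X_1$, and $\chi(u)=0$ otherwise. Let $\mu$ and $\nu$ be the averages of $|\chi|$ and $\chi$ over $R$. Then $n_1(v)+n_2(v)=|R|(2-\mu)$ and $n_2(v)-n_1(v)=|R|\nu$. Hence

$$1-2h(v,I_1)=\frac{\nu}{2-\mu}=\sum_{n\ge1}2^{-n}\mu^{n-1}\nu, \tag{A.5}$$

and the series converges absolutely.

The term $\mu^{n-1}\nu$ is the average of $|\chi(u_1)|\cdots|\chi(u_{n-1})|\,\chi(u_n)$ over $(u_1,\dots,u_n)\in R^n$. Fix such a sequence, and consider the hypergraph with edges $C_{u_1},\dots,C_{u_n}$ on their union. Let $d_0$ be the size of the connected component containing $C_{u_n}$, and let $d_1,d_2,\dots$ be the sizes of the other components. The product is non-zero exactly when each component belongs entirely to one influence. Its expectation over the allocation is thus

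$$(y^{d_0}-x^{d_0})\prod_{j\ge1}(x^{d_j}+y^{d_j}). \tag{A.6}$$

We have $x^d+y^d\le1$, with equality only for $d=1$. The identity

$$y^{d+1}-x^{d+1}=(y^d-x^d)-xy(y^{d-1}-x^{d-1})$$

gives $y^d-x^d\le y-x$, with equality only for $d\in\{1,2\}$. So (A.6) lies in $(0,y-x]$. It equals $y-x$ exactly when $d_0\le2$ and all other components are singletons. By (A.5), $x\le\mathbb E[h(v,I_1)]<1/2$, with equality on the left exactly when every sequence meets this condition.

If the sets $R_t$ are pairwise disjoint, or if at most two are non-empty, every sequence meets it. Otherwise, some $C_u$ has at least two elements and at least three positions occur.

- If $|C_u|\ge3$, the sequence $(u)$ fails the condition.
- If $|C_u|=2$, choose $u'$ with $C_{u'}\not\subseteq C_u$. The sequence $(u,u')$ has either $d_0\ge3$ or another component of size 2, so it fails the condition.

Summing over $v$ and averaging over $g$ proves the two alternatives. In the entangled case, the iterates from $x\in(0,1/2)$ increase and stay below $1/2$. Since $F$ is a polynomial, their limit is a fixed point, which must be $1/2$. Symmetry handles $x\ge1/2$. □

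**Proof of Proposition 7.1.** For each $t\in\mathbb Z_5$, take two additive functions. The first has weights $2,4,2$ on $t-1,t,t+1$, and the second has weights $1,3,3$ on $t,t+2,t+3$. All other weights are zero. Let $q$ be the maximum of these ten functions.

Each of the five adjacent pairs has value 6, and its complement has value 8. Each of the five other pairs has value 4, and its complement has value 7. The mean values, 5 and 7.5, are exactly proportional to the sizes. However,

$$Q_1=\frac12\Big(\frac6{14}+\frac4{11}\Big)=\frac{61}{154}<\frac25,$$

so $Q_1/2<Q_2/3$. □
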